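# On Uniform Regularization and on Instability of Second-Order Subdifferentials of Clarke's Type in Nonseparable Hilbert Spaces

Claude

*Autonomous unpublished manuscript*

Ovcharova and Gwinner obtain stable second-order information on a $C^{1,1}$ function $f$ by regularizing the scalar function $\langle f'(\cdot),h\rangle$ separately for each direction $h$. We show that in a nonseparable Hilbert space this cannot be replaced by any regularization of $f$ itself that converges uniformly on the unit ball. Stability, measured by generalized second-order directional derivatives, fails for convex data satisfying all assumptions of their approximation theorem. No linearity, continuity or invariance of the regularization is assumed.

A second example treats functions that converge uniformly together with their gradients. It rules out stability in the joint limit for every countable family of methods whose outputs converge uniformly near the origin, even if these outputs are only vector fields. For Hilbert spaces, and for $L^p(\mu)$ with $1<p<\infty$ and $\mu$ $\sigma$-finite, each of the two kinds of stabilization is possible for all data with equi-Lipschitz derivatives exactly when the space is separable.

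---

Generalized derivatives of nonconvex functions do not pass to uniform limits without further assumptions. Zolezzi [19] found sufficient conditions for Clarke's generalized gradients. Ovcharova and Gwinner [13] took up the question for the second-order subdifferential $\partial_c^2f$ of Georgiev and Zlateva [6], and gave two answers.

Their Theorem 4.1 gives upper convergence of the sets $\partial_c^2f_n$, but it needs convergence of $\langle f_n'(\cdot),h\rangle$ in the Lipschitz seminorm. Their Theorem 3.1 needs only epi-convergence and a growth condition, and it holds in a class of reflexive spaces that includes all Hilbert spaces. However, it concerns the Moreau-Yosida envelopes $\langle f_n'(\cdot),h\rangle_\lambda$. These are in general not linear in $h$, so they are not the directional derivatives of a function. One would like a theorem with the weak hypothesis of the second result in which $f_n$ itself is regularized, so that second-order subdifferentials are available as in the first.

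In separable spaces a convolution does this for data with equi-Lipschitz derivatives (Section 2). Our main results say that in a nonseparable Hilbert space no uniformly convergent regularization does.

In Section 3 we keep the hypotheses and the iterated limit of [13, Theorem 3.1]. For an arbitrary regularization we find convex functions $f_n$ with 1-Lipschitz gradients whose limit is constant along a unit vector $h$. In the upper limit, the regularized functions still have second derivative at least $1$ in the direction $h$. In the worst case, then, no regularization does better than leaving the data untouched.

In Section 4 we obtain the same bound for the joint limit of [13, Theorem 4.1], with data that converge uniformly together with their gradients. The method may be picked from a countable family with full knowledge of $f$ and $h$. Its output need not be a gradient, so linearity in $h$ is already an obstruction. Section 5 determines, up to a constant factor, the worst-case cost of this linearity in separable Hilbert spaces. Section 6 contains the characterization of separability.

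The closest negative results known to us are those of Wells [18] and of Nemirovskii and Semenov [12]; see also Vanderwerff [17]. They show that uniform approximation on $\ell^2$ by functions with uniformly continuous second derivative can be impossible, in contrast to $C^{1,1}$ approximation [10]. Testing a function on cubes of high dimension, as we do in Lemma 4.2, is in the spirit of their work. Borwein and Noll [2] gave a convex function on a nonseparable Hilbert space with no point of second-order differentiability.

These results concern extra smoothness, whereas we ask for none beyond $C^{1,1}$. Moreover, in Sections 3 and 4 we ask for no uniformity in the function or in the direction, so the example has to be adapted to the method. We do this with Fodor's lemma and with the ladders on countable ordinals that Stone [16] used to study $\sigma$-discreteness.

## 1. Notations and definitions

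Let $X$ be a real Banach space. We write $B(x,r)$ for closed balls and $B_r=B(0,r)$. The letter $H$ denotes a real Hilbert space, identified with its dual. The class $C^{1,1}(X)$ consists of the functions with locally Lipschitz derivative, and $\mathcal F(X)$ of those with globally Lipschitz derivative.

For a locally Lipschitz $\varphi$ we denote by $\varphi^0(x;h)$ and $\partial\varphi(x)$ Clarke's directional derivative and subdifferential. We use the following facts from [3]. The function $\varphi^0(x;\cdot)$ is the support function of $\partial\varphi(x)$, the function $\varphi^0(\cdot;h)$ is upper semicontinuous, and

$$\varphi(x+th)-\varphi(x)\le t\max_{0\le s\le t}\varphi^0(x+sh;h),\qquad t>0. \tag{1}$$

For $f\in C^{1,1}(X)$ put

$$f^{00}(x;h_1,h_2)=\langle f'(\cdot),h_2\rangle^0(x;h_1).$$

The set $\partial_c^2f(x)$ consists of the continuous bilinear forms majorized by $f^{00}(x;\cdot,\cdot)$.

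We call $f$ *constant along* $h$ if $f(x+th)=f(x)$ for all $x$ and $t$. In that case $f^{00}(x;h,h)=0$, $\partial\langle f'(x),h\rangle=\{0\}$, and $L[h,h]=0$ for every $L\in\partial_c^2f(x)$.

As in [13], epi-convergence is meant in the sense of Mosco. Thus $\varphi_n$ epi-converges to $\varphi$ if $\liminf\varphi_n(x_n)\ge\varphi(x)$ whenever $x_n\to x$ weakly, and each $x$ is the norm limit of a sequence with $\limsup\varphi_n(x_n)\le\varphi(x)$.

We consider the following assumptions on functions $f,f_n\in\mathcal F(X)$:

(H1) $f'$ and all $f_n'$ have a common Lipschitz constant $M$;

(H2) for every $h$, $\langle f_n'(\cdot),h\rangle$ epi-converges to $\langle f'(\cdot),h\rangle$;

(H3) $f_n\to f$ and $f_n'\to f'$ uniformly on $X$.

Applying (H2) to $\pm h$ gives $\langle f_n'(x),h\rangle\to\langle f'(x),h\rangle$ for every $x$. Hence (H1) and (H2) imply the assumptions (A1)–(A3) of [13, Theorem 3.1].

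**Definition 1.1.** A *regularization* on $X$ is a family of maps $R_\lambda:\mathcal F(X)\to C^{1,1}(X)$, $\lambda>0$, such that for each fixed $g$ we have $R_\lambda g\to g$ uniformly on $B_1$ as $\lambda\to0^+$. It is *stable* if (H1) and (H2) imply

$$\limsup_{\substack{z\to x\\ \lambda\to0^+}}\ \limsup_{\substack{u\to z\\ n\to\infty}}\ (R_\lambda f_n)^{00}(u;h_1,h_2)\le f^{00}(x;h_1,h_2)\quad\text{for all }x,h_1,h_2. \tag{2}$$

Inequality (2) is the support function form of the inclusion in [13, Theorem 3.1]. It implies the corresponding inclusions for the weak* upper limits of both $\partial\langle(R_\lambda f_n)'(u),h\rangle$ and $\partial_c^2(R_\lambda f_n)(u)$.

For a single sequence $F_n\in C^{1,1}(X)$, the analogous condition is

$$\limsup_{\substack{u\to x\\ n\to\infty}}F_n^{00}(u;h_1,h_2)\le f^{00}(x;h_1,h_2)\quad\text{for all }x,h_1,h_2. \tag{3}$$

This is the inequality behind the inclusions of [13, Theorem 4.1]. In a reflexive space it also follows from conclusion (B1) of that theorem, by weak sequential compactness.

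Finally, $\Lambda$ denotes the set of nonzero countable limit ordinals. It is stationary in $\omega_1$, and a countable union of nonstationary sets is nonstationary. Fodor's lemma states that a map $a$ on a stationary subset of $\omega_1$ with $a(\gamma)<\gamma$ is constant on a stationary subset [7, Chapter 8].

## 2. Two positive results

The results of this section use standard techniques and are included for comparison. Recall that $\varphi_\lambda(x)=\inf_y\{\varphi(y)+\frac1{2\lambda}\|x-y\|^2\}$. The scalar method of [13] handles (H2) in every Hilbert space. It also handles (H3).

**Proposition 2.1.** *Let (H1) hold on $H$ and let $\sup\|f_n'-f'\|\le\delta_n$, where $\delta_n>0$. If $\lambda_n\to0^+$ and $\delta_n/\lambda_n\to0$, then for all $x,h_1,h_2$,*

$$\limsup_{\substack{u\to x\\ n\to\infty}}\big(\langle f_n'(\cdot),h_2\rangle_{\lambda_n}\big)^0(u;h_1)\le f^{00}(x;h_1,h_2).$$

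**Proof.** Let $\varphi,\psi$ be $M$-Lipschitz with $|\varphi-\psi|\le\delta$, and let $\|h\|=1$, $t>0$. Since $\psi_\lambda-\frac1{2\lambda}\|\cdot\|^2$ is concave,

$$\psi_\lambda^0(u;h)\le\frac{\psi_\lambda(u)-\psi_\lambda(u-th)}t+\frac t{2\lambda}\le\frac{\varphi_\lambda(u)-\varphi_\lambda(u-th)}t+\frac{2\delta}t+\frac t{2\lambda}.$$

The infimum defining $\varphi_\lambda(x)$ may be restricted to $B(x,2M\lambda)$. Hence (1) gives, for $t=2\sqrt{\delta\lambda}$,

$$\psi_\lambda^0(u;h)\le\sup_{B(u,2M\lambda+t)}\varphi^0(\cdot;h)+2\sqrt{\delta/\lambda}. \tag{4}$$

We may assume that $h_1,h_2$ are unit vectors. Apply (4) to $\varphi=\langle f'(\cdot),h_2\rangle$ and $\psi=\langle f_n'(\cdot),h_2\rangle$, and use upper semicontinuity. □

The next proof uses convolution in countably many directions, as in [5] and [8]. For mollifiers and generalized derivatives in finite dimensions see [4] and [14, Section 8].

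**Proposition 2.2.** *Every separable Banach space has a stable regularization with the following further property. If (H1) and (H3) hold, $\lambda_n\to0^+$ and $\lambda_n^{-1}\sup\|f_n'-f'\|\to0$, then $F_n=R_{\lambda_n}f_n$ converges uniformly to $f$ and satisfies (3).*

**Proof.** Take unit vectors $v_i$ with dense span, and independent random variables $\xi_i$ uniformly distributed on $[-1,1]$. The vector $\xi=\sum_{i\ge1}2^{-i}\xi_iv_i$ takes values in the compact set

$$K=\Big\{\sum 2^{-i}s_iv_i:|s_i|\le1\Big\}\subset B_1.$$

Put $R_\lambda g(x)=\mathbb E\,g(x+\lambda\xi)$. If $g'$ is $M$-Lipschitz, then so is $(R_\lambda g)'$, and $|R_\lambda g-g|\le M\lambda^2/2$.

For Lipschitz $\varphi$ and $s>0$ we have

$$\frac d{dt}\Big|_{t=0}\mathbb E\,\varphi(y+tv+s\xi_iv)=\frac{\varphi(y+sv)-\varphi(y-sv)}{2s}. \tag{5}$$

Let $\varphi_n=\langle f_n'(\cdot)-f'(\cdot),h_2\rangle$. By (5), the derivative of $\mathbb E\,\varphi_n(\cdot+\lambda\xi)$ along $v_i$ at $u$ has modulus at most $2^i\lambda^{-1}\max_{u+\lambda K}|\varphi_n|$. This bound is continuous in $u$. Therefore, for a finite sum $w=\sum a_iv_i$ and $C_w=\sum2^i|a_i|$,

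$$(R_\lambda f_n)^{00}(u;h_1,h_2)\le\sup_{B(u,2\lambda)}f^{00}(\cdot;h_1,h_2)+\frac{C_w}\lambda\max_{u+\lambda K}|\varphi_n|+2M\|h_1-w\|\,\|h_2\|.$$

Under (H1) and (H2), the $\varphi_n$ are equi-Lipschitz and tend to $0$ pointwise. So, for fixed $\lambda$, the middle term tends to $0$ as $u\to z$ and $n\to\infty$. Under (H3) it tends to $0$ for $\lambda=\lambda_n$. In both cases we conclude by upper semicontinuity of $f^{00}$, letting $w\to h_1$ at the end. □

## 3. Epi-convergent perturbations

**Theorem 3.1.** *Let $H$ be a nonseparable Hilbert space and let $(R_\lambda)$ be any regularization on $H$. Then there are convex functions $f,f_n$ with 1-Lipschitz gradients that satisfy (H2), and a unit vector $h$, such that $f$ is constant along $h$ and*

$$\limsup_{\substack{z\to0\\ \lambda\to0^+}}\ \limsup_{\substack{u\to z\\ n\to\infty}}\ (R_\lambda f_n)^{00}(u;h,h)\ge1. \tag{6}$$

*In particular, no regularization on $H$ is stable.*

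The constant $1$ is optimal, since for $R_\lambda g=g$ the left side of (6) is at most $1$.

We need two lemmas. The first uses Stegall's variational principle [15] in the following form. If $\Phi$ is lower semicontinuous and bounded below on a closed ball of a Hilbert space, then there are vectors $v$ of arbitrarily small norm such that $\Phi+\langle v,\cdot\rangle$ attains its minimum on that ball.

**Lemma 3.2.** *Let $H_0\subset H$ be a closed subspace, let $F,g\in C^{1,1}(H)$ and $r,\kappa>0$, and suppose that $\sup_{B_r}|F-g|<\kappa r^2/4$. Then there is $z\in H_0$ with $\|z\|<r$ such that $F^{00}(z;e,e)\ge1-\kappa$ for every unit vector $e\in H_0$ satisfying*

$$g(z+te)+g(z-te)-2g(z)=t^2\quad\text{for all small }t.$$

**Proof.** Put $\varepsilon=\sup_{B_r}|F-g|$. Choose $v\in H_0$ with $r\|v\|<\kappa r^2/2-2\varepsilon$ such that

$$F-g+\frac\kappa2\|\cdot\|^2+\langle v,\cdot\rangle$$

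attains its minimum over $H_0\cap B_r$ at some point $z$. This function is at most $\varepsilon$ at $0$ and exceeds $\varepsilon$ on the sphere of radius $r$. Hence $\|z\|<r$.

Comparing its values at $z\pm te$ and at $z$, we get for small $t>0$

$$(1-\kappa)t^2\le F(z+te)+F(z-te)-2F(z)=\int_0^t\langle F'(z+se)-F'(z-se),e\rangle\,ds.$$

The integral is at most $(F^{00}(z;e,e)+o(1))t^2$ as $t\to0^+$. □

We now define the test functions. Fix an orthonormal family $(e_\alpha)_{\alpha<\omega_1}$ in $H$ and pairwise distinct numbers $p_\alpha\in[0,1)$. Let $H_\alpha$ be the closed span of $\{e_\nu:\nu<\alpha\}$. For $\eta\ge0$ and $\alpha<\omega_1$ put

$$\rho_\eta(s)=\int_0^s\max\{-\eta,\min\{\eta,t\}\}\,dt,\qquad g_\alpha(x)=\sum_{\nu<\omega_1}\rho_{|p_\alpha-p_\nu|}(\langle x,e_\nu\rangle).$$

Note that $\rho_\eta(s)=s^2/2$ for $|s|\le\eta$, and that $\rho_0=0$. Each $g_\alpha$ is convex, has a 1-Lipschitz gradient, and is constant along $e_\alpha$. Moreover,

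$$p_{\alpha_m}\to p_\gamma\ \text{ and }\ x_m\to x\text{ weakly}\quad\Longrightarrow\quad g_{\alpha_m}'(x_m)\to g_\gamma'(x)\text{ weakly}. \tag{7}$$

Indeed, these gradients lie in the closed span of the $e_\nu$, they satisfy $\|g_{\alpha_m}'(x_m)\|\le\|x_m\|$, and they converge in every coordinate.

For $\alpha\in\Lambda$ and $j\in\mathbb N$, choose an integer $k(\alpha,j)\ge j$ such that $F_{\alpha,j}=R_{1/k(\alpha,j)}g_\alpha$ satisfies

$$\sup_{B_1}|F_{\alpha,j}-g_\alpha|<\frac1{4j^3}.$$

Apply Lemma 3.2 in the subspace $H_\alpha$ with $r=\kappa=1/j$. We obtain $z_{\alpha,j}\in H_\alpha$ with $\|z_{\alpha,j}\|<1/j$ such that

$$F_{\alpha,j}^{00}(z_{\alpha,j};e_\gamma,e_\gamma)\ge1-\frac1j\quad\text{whenever }\gamma<\alpha\text{ and }|\langle z_{\alpha,j},e_\gamma\rangle|<|p_\alpha-p_\gamma|. \tag{8}$$

We know nothing about how these points depend on $\alpha$. The next lemma nevertheless provides norm convergent sequences of them.

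**Lemma 3.3.** *There is $\gamma\in\Lambda$ such that for all $j,n\in\mathbb N$ some $\alpha\in\Lambda$ satisfies:*

*(a) $k(\alpha,j)=k(\gamma,j)$, $\ |p_\alpha-p_\gamma|<1/n$, and $\|z_{\alpha,j}-z_{\gamma,j}\|<1/n$;*

*(b) $F_{\alpha,j}^{00}(z_{\alpha,j};e_\gamma,e_\gamma)\ge1-1/j$.*

**Proof.** Fix $j$ and $n$, and let $N$ be the set of those $\gamma\in\Lambda$ for which no such $\alpha$ exists. Since there are countably many pairs $(j,n)$, it suffices to show that $N$ is nonstationary. Suppose that it is stationary.

For $\gamma\in N$ choose a finite rational combination $w_\gamma$ of the vectors $e_\nu$, $\nu<\gamma$, with $\|z_{\gamma,j}-w_\gamma\|<1/(2n)$. As $\gamma$ is a limit ordinal, the indices used lie below some $a(\gamma)<\gamma$. By Fodor's lemma, $a$ is constant on a stationary subset of $N$. On that subset the triple

$$\big(w_\gamma,\ k(\gamma,j),\ \lfloor np_\gamma\rfloor\big)$$

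takes only countably many values. It is therefore constant on an uncountable set $D\subset N$. Any two elements of $D$ satisfy (a).

The uncountable set $\{p_\gamma:\gamma\in D\}$ has two distinct condensation points. So there are uncountable sets $D_1,D_2\subset D$ and $\eta>0$ with $|p_\alpha-p_\gamma|\ge\eta$ for all $\gamma\in D_1$ and $\alpha\in D_2$.

Choose distinct $\gamma_1,\gamma_2,\ldots\in D_1$, and then $\alpha\in D_2$ larger than all of them. By Bessel's inequality, $|\langle z_{\alpha,j},e_{\gamma_i}\rangle|<\eta$ for some $i$. By (8), the pair $\alpha,\gamma_i$ also satisfies (b). This contradicts $\gamma_i\in N$. □

**Proof of Theorem 3.1.** Take $\gamma$ from Lemma 3.3, with corresponding ordinals $\alpha(j,n)$. Put $f=g_\gamma$ and $h=e_\gamma$. Enumerate the pairs $(j,n)$ with $j\le n$ as $(j_m,n_m)$, and put $f_m=g_{\alpha(j_m,n_m)}$. Since $n_m\to\infty$, property (a) and (7) give (H2).

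Fix $j$, and let $\lambda_j=1/k(\gamma,j)$ and $z_j=z_{\gamma,j}$. For the infinitely many $m$ with $j_m=j$ we have $R_{\lambda_j}f_m=F_{\alpha(j,n_m),j}$. Along these $m$, the points $z_{\alpha(j,n_m),j}$ converge to $z_j$. By (b),

$$\limsup_{\substack{u\to z_j\\ m\to\infty}}(R_{\lambda_j}f_m)^{00}(u;h,h)\ge1-\frac1j.$$

Since $z_j\to0$ and $\lambda_j\to0^+$, (6) follows. □

**Remark.** Suppose that the gradients $(R_\lambda f_n)'$ have a common Lipschitz constant. Choose subgradients that realize the values in (b), and pass to weakly convergent subsequences, first in $m$ and then in $j$. This gives

$$L\in\omega^*\text{-}\limsup_{\substack{z\to0\\ \lambda\to0^+}}\Big[\omega^*\text{-}\limsup_{\substack{u\to z\\ n\to\infty}}\partial\langle(R_\lambda f_n)'(u),h\rangle\Big]\quad\text{with }\langle L,h\rangle\ge1,$$

whereas $\partial\langle f'(0),h\rangle=\{0\}$. So the analogue of the inclusion in [13, Theorem 3.1] fails even before convex hulls are taken.

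## 4. Uniformly convergent perturbations

The data in Section 3 need not converge uniformly. We now show that uniform convergence does not make (3) attainable. We also treat vector fields $W$ in place of regularized gradients, that is, approximations $\langle W(\cdot),h\rangle$ of $\langle f'(\cdot),h\rangle$ that are linear in $h$.

**Theorem 4.1.** *Let $H$ be a nonseparable Hilbert space. Let $\mathcal R$ be a countable set of maps $\mathcal F(H)\to C^{1,1}(H)$, and let $\mathcal V$ be a countable set of maps from $\mathcal F(H)$ to the locally Lipschitz vector fields on $H$. Then there are $f,f_n$ satisfying (H1), and a unit vector $h$, such that:*

*(a) $\sup_H|f_n-f|+\sup_H\|f_n'-f'\|\le C2^{-n}$, where $C$ is an absolute constant;*

*(b) $f$ is constant along $h$, and $|f_n^{00}(x;h,h)|\le1$ for all $x$ and $n$;*

*(c) whenever $R_n\in\mathcal R$ and $R_nf_n\to f$ uniformly on some neighbourhood of $0$,*

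$$\limsup_{\substack{u\to0\\ n\to\infty}}(R_nf_n)^{00}(u;h,h)\ge1;$$

*(d) whenever $V_n\in\mathcal V$ and $V_nf_n\to f'$ uniformly on some neighbourhood of $0$,*

$$\limsup_{\substack{u\to0\\ n\to\infty}}\langle(V_nf_n)(\cdot),h\rangle^0(u;h)\ge1.$$

The choice of $R_n$ and $V_n$ may depend on $f$, on $h$ and on the whole sequence. The theorem also covers every method $R(g,\delta)$ that receives data $g$ and a noise level $\delta$, as in the theory of ill-posed problems [1]. For this, take $\mathcal R=\{R(\cdot,C2^{-n}):n\in\mathbb N\}$. By contrast, the scalar method of Proposition 2.1 succeeds on the same data.

The proof rests on three lemmas.

**Lemma 4.2.** *Let $e_1,\dots,e_N$ be orthonormal, $c\in H$, $\eta_i>0$, $r=(\sum\eta_i^2)^{1/2}$ and $\theta<1$. Put $Q=\{c+\sum s_ie_i:|s_i|\le\eta_i\}$. Suppose that $g\in C^{1,1}(H)$ equals $\frac12\sum s_i^2$ on $Q$.*

*(a) If $F\in C^{1,1}(H)$ and $F^{00}(u;e_i,e_i)\le\theta$ for all $u\in Q$ and all $i$, then $\sup_Q|F-g|\ge(1-\theta)r^2/4$.*

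*(b) If $W:H\to H$ is locally Lipschitz and $\langle W(\cdot),e_i\rangle^0(u;e_i)\le\theta$ for all $u\in Q$ and all $i$, then $\sup_Q\|W-g'\|\ge(1-\theta)r$.*

**Proof.** Let $\zeta=\sum\varepsilon_i\eta_ie_i$, where the $\varepsilon_i$ are independent symmetric signs. Then $\|\zeta\|=r$.

(a) By (1), the function $F-\frac\theta2\|\cdot-c\|^2$ is concave in each variable $s_i$ on $Q$. Jensen's inequality, applied to one variable at a time, gives

$$\mathbb E\,F(c+\zeta)-F(c)\le\theta r^2/2.$$

On the other hand, $g(c+\zeta)-g(c)=r^2/2$. Subtracting gives $2\sup_Q|F-g|\ge(1-\theta)r^2/2$.

(b) Applying (1) on the edges parallel to $e_i$, we get $\mathbb E\,\varepsilon_i\langle W(c+\zeta),e_i\rangle\le\theta\eta_i$. Hence $\mathbb E\langle W(c+\zeta),\zeta\rangle\le\theta r^2$. Since $\langle g'(c+\zeta),\zeta\rangle=r^2$, the Cauchy-Schwarz inequality gives the claim. □

For each $\alpha\in\Lambda$ fix a ladder $\ell_\alpha$, that is, a strictly increasing sequence of ordinals with supremum $\alpha$. We write $\ell_\alpha|m$ for its first $m$ terms.

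Let $\mathcal T$ be the set of triples $\tau=(j,m,T)$, where $j,m\in\mathbb N$ and $T\subset\Lambda$ is a set of $4^m$ elements for which the sequences $\ell_\alpha|m$, $\alpha\in T$, are pairwise distinct. Since $|\mathcal T|\le\aleph_1$, the space $H$ contains an orthonormal family

$$\{e_\alpha:\alpha\in\Lambda\}\cup\{d_\tau:\tau\in\mathcal T\}.$$

Let $P$ be the orthogonal projection onto the closed span of the $d_\tau$.

Fix $\chi:H\to[0,1]$, a smooth function of $\|y\|^2$, with $\chi(0)=1$ and $\chi(y)=0$ for $\|y\|\ge1/2$. Let $C_0$ bound both $\|\chi'\|$ and the Lipschitz constant of $\chi'$. For $\tau=(j,m,T)$ put

$$r_j=2^{-j},\qquad\eta_\tau=2^{-m}r_j,\qquad c_\tau=r_jd_\tau,\qquad\psi_\tau(x)=\chi\Big(\frac{Px-c_\tau}{r_j}\Big).$$

Both $\psi_\tau$ and $\psi_\tau'$ vanish outside $Z_\tau=\{x:\|Px-c_\tau\|<r_j/2\}$. The sets $Z_\tau$ are pairwise disjoint, because $(r_i^2+r_j^2)^{1/2}>(r_i+r_j)/2$.

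Define $b:\mathbb R\to\mathbb R$ by requiring that $b(0)=0$ and that $b'$ is 4-periodic, with $b'(s)=s$ on $[-1,1]$ and $b'(s)=2-s$ on $[1,3]$. Then $0\le b\le1$, $|b'|\le1$, and $b'$ is 1-Lipschitz.

For a finite or infinite sequence $\sigma$ of countable ordinals, put

$$T(\sigma,\tau)=\{\alpha\in T:\ \ell_\alpha|m\text{ is not an initial segment of }\sigma\},$$

$$q_{\sigma,\tau}(x)=\sum_{\alpha\in T(\sigma,\tau)}\eta_\tau^2\,b\Big(\frac{\langle x,e_\alpha\rangle}{\eta_\tau}\Big),\qquad G_\sigma=\sum_{\tau\in\mathcal T}\psi_\tau\,q_{\sigma,\tau}.$$

The set $T(\sigma,\tau)$ omits at most one element of $T$. It omits none if $\sigma$ has fewer than $m$ terms.

**Lemma 4.3.** *The functions $G_\sigma$ belong to $\mathcal F(H)$, and their gradients have a common Lipschitz constant. For every $\gamma\in\Lambda$:*

*(a) $|G_\sigma^{00}(x;e_\gamma,e_\gamma)|\le1$ for all $\sigma$ and $x$, and $G_{\ell_\gamma}$ is constant along $e_\gamma$;*

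*(b) $|G_{\ell_\gamma|n}-G_{\ell_\gamma}|\le4^{-n}$ and $\|G_{\ell_\gamma|n}'-G_{\ell_\gamma}'\|\le(1+C_0)2^{-n}$ on $H$.*

**Proof.** Since $4^m\eta_\tau^2=r_j^2$, we have $0\le q_{\sigma,\tau}\le r_j^2$ and $\|q_{\sigma,\tau}'\|\le r_j$. Also, $q_{\sigma,\tau}'$ is 1-Lipschitz. By the product rule, $(\psi_\tau q_{\sigma,\tau})'$ is Lipschitz with constant $C_1=1+3C_0$.

Let $Y=\sum_\tau(\psi_\tau q_{\sigma,\tau})'$. At any two points $x,y$, at most two indices $\tau$ contribute. Therefore $Y$ is $2C_1$-Lipschitz, and

$$|G_\sigma(y)-G_\sigma(x)-\langle Y(x),y-x\rangle|\le C_1\|y-x\|^2.$$

So $G_\sigma'=Y$, which proves the first assertion.

(a) On a line parallel to $e_\gamma$, all $\psi_\tau$ are constant and at most one is nonzero. This gives the bound. The second claim holds because $\gamma\notin T(\ell_\gamma,\tau)$ for every $\tau$.

(b) If $m\le n$, the terms with index $\tau$ in the two sums coincide. If $m>n$, they either coincide or differ by $\psi_\tau\eta_\tau^2b(\langle\cdot,e_\alpha\rangle/\eta_\tau)$ for a single $\alpha$. This function is bounded by $\eta_\tau^2$, and its gradient by $\eta_\tau+C_0\eta_\tau^2/r_j$. Now use $\eta_\tau\le2^{-n}r_j$ and the disjointness of the $Z_\tau$. □

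**Lemma 4.4.** *Let $\sigma$ be finite, and write $U_j=B_{2r_j}$.*

*(a) If $F\in C^{1,1}(H)$, then for all but countably many $\alpha\in\Lambda$,*

$$\sup_{U_j}F^{00}(\cdot;e_\alpha,e_\alpha)\ge1-\frac4{r_j^2}\sup_{U_j}|F-G_\sigma|\quad\text{for all }j. \tag{9}$$

*(b) If $W:H\to H$ is locally Lipschitz, then for all but countably many $\alpha\in\Lambda$,*

$$\sup_{U_j}\langle W(\cdot),e_\alpha\rangle^0(\cdot;e_\alpha)\ge1-\frac1{r_j}\sup_{U_j}\|W-G_\sigma'\|\quad\text{for all }j. \tag{10}$$

**Proof.** Suppose that (a) fails. Then there are $j$, a rational $\theta$ smaller than the right side of (9), and an uncountable $D\subset\Lambda$ such that

$$F^{00}(u;e_\alpha,e_\alpha)\le\theta\quad\text{for all }u\in U_j,\ \alpha\in D.$$

If $\{\ell_\alpha|m:\alpha\in D\}$ were finite for every $m$, the terms of these ladders would form a countable set. Then $D$ would be bounded in $\omega_1$, which is impossible. So this set is infinite for all large $m$. Choose such an $m$ greater than the length of $\sigma$, and choose $T\subset D$ with $\tau=(j,m,T)\in\mathcal T$.

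The cube

$$Q=\Big\{c_\tau+\sum_{\alpha\in T}s_\alpha e_\alpha:\ |s_\alpha|\le\eta_\tau\Big\}$$

lies in $U_j$. On it we have $\psi_\tau=1$ and $G_\sigma=\frac12\sum s_\alpha^2$. Lemma 4.2(a) with $r=r_j$ gives $\sup_{U_j}|F-G_\sigma|\ge(1-\theta)r_j^2/4$, contrary to the choice of $\theta$.

Part (b) follows in the same way from Lemma 4.2(b). □

**Proof of Theorem 4.1.** For finite $\sigma$, let $E(\sigma)$ be the union of the exceptional sets of Lemma 4.4 for all $F=RG_\sigma$ with $R\in\mathcal R$, and all $W=VG_\sigma$ with $V\in\mathcal V$. This set is countable.

Choose countable ordinals $\gamma_1<\gamma_2<\cdots$ such that $E(\sigma)$ lies below $\gamma_{i+1}$ whenever all terms of $\sigma$ lie below $\gamma_i$. This is possible because there are only countably many such finite sequences $\sigma$. Let $\gamma=\sup_i\gamma_i\in\Lambda$. The terms of $\ell_\gamma|n$ lie below some $\gamma_i$, so

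$$\gamma\notin E(\ell_\gamma|n)\quad\text{for every }n.$$

Put $f=G_{\ell_\gamma}$, $f_n=G_{\ell_\gamma|n}$ and $h=e_\gamma$. Lemma 4.3 gives (H1), (a) and (b).

In the situation of (c), for each large $j$ we have $\sup_{U_j}|R_nf_n-f_n|\to0$. By (9),

$$\liminf_{n\to\infty}\ \sup_{U_j}(R_nf_n)^{00}(\cdot;h,h)\ge1.$$

The balls $U_j$ shrink to $0$, so (c) follows. In the same way, (10) gives (d). □

## 5. A bound on the admissible noise

In separable Hilbert spaces, linearity in $h$ is compatible with stability, but it costs accuracy. Let $\mathcal F_1$ be the set of functions on $H$ with 1-Lipschitz gradient. Let $V$ assign a locally Lipschitz vector field to each $g\in\mathcal F_1$, and put

$$\operatorname{err}(V)=\sup_{g\in\mathcal F_1}\ \sup_{B_1}\|Vg-g'\|.$$

Fix an orthonormal family $(e_i)$ and numbers $\delta_i>0$. We say that $V$ *tolerates* $(\delta_i)$ if, for every $i$,

$$\langle(Vg)(\cdot),e_i\rangle^0(u;e_i)\le\tfrac12\quad\text{for all }u\in B_1$$

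whenever $f,g\in\mathcal F_1$, $f$ is constant along $e_i$, and $\sup_H\|g'-f'\|\le\delta_i$.

**Theorem 5.1.** *Let $\Delta=(\sum\delta_i^2)^{1/2}\in(0,\infty]$. Every $V$ that tolerates $(\delta_i)$ satisfies $\operatorname{err}(V)\ge\frac12\min\{\Delta,1\}$. If $\Delta<\infty$, then some convolution tolerates $(\delta_i)$ and has error at most $2\Delta$.*

**Proof.** Take finitely many indices and numbers $0<\eta_i\le\delta_i$ with $r^2=\sum\eta_i^2\le1$. Let

$$g(x)=\sum\eta_i^2\,b(\langle x,e_i\rangle/\eta_i).$$

Then $g\in\mathcal F_1$. Deleting the $i$-th term changes $g'$ by at most $\delta_i$ and leaves a function in $\mathcal F_1$ that is constant along $e_i$. So Lemma 4.2(b) applies with $c=0$ and $\theta=1/2$, and gives $\operatorname{err}(V)\ge r/2$. The supremum of the possible values of $r$ is $\min\{\Delta,1\}$.

If $\Delta<\infty$, the family is countable. Let $\xi=\sum2\delta_i\xi_ie_i$, with $\xi_i$ as in Proposition 2.2, and put $Vg=\mathbb E\,g'(\cdot+\xi)$. Since $\|\xi\|\le2\Delta$, we have $\operatorname{err}(V)\le2\Delta$. For $f,g$ as in the definition, $|\langle g'(\cdot),e_i\rangle|\le\delta_i$. Formula (5) with $s=2\delta_i$ then gives the bound $1/2$. □

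**Remark.** In $\mathbb R^d$, tolerating noise $\delta$ in every direction forces an error of at least $\frac12\min\{\delta\sqrt d,1\}$. By (4), the scalar envelopes $\langle g'(\cdot),h\rangle_\lambda$ with $\lambda=16\delta$ achieve the same bound $1/2$ in every unit direction. Their error is at most $\lambda/2=8\delta$, in every dimension. A factor $\sqrt d$ also occurs for first-order smoothing in [9], where it comes from a restriction on the number of oracle calls. No such restriction is made here.

## 6. A characterization of separability

**Corollary 6.1.** *Let $X$ be a Hilbert space, or let $X=L^p(\mu)$ with $1<p<\infty$ and $\mu$ $\sigma$-finite. The following are equivalent:*

*(i) $X$ is separable;*

*(ii) $X$ has a stable regularization;*

*(iii) there is a countable set $\mathcal R$ of maps $\mathcal F(X)\to C^{1,1}(X)$ such that, whenever (H1) and (H3) hold, one can choose $R_n\in\mathcal R$ so that $F_n=R_nf_n$ converges to $f$ uniformly on $B_1$ and satisfies (3).*

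*Moreover, (ii) and (iii) fail in every Banach space that has a complemented subspace isomorphic to a nonseparable Hilbert space.*

**Proof.** By Proposition 2.2, (i) implies (ii). It also implies (iii), with $\mathcal R=\{R_{1/k}:k\in\mathbb N\}$.

For the last assertion, take a nonseparable $H$ and bounded operators $S:H\to X$ and $A:X\to H$ with $AS=I$ and $\|S\|\le1$. A map $R$ on $\mathcal F(X)$ induces a map on $\mathcal F(H)$ by

$$\widetilde Rg=\big(R(g\circ A)\big)\circ S.$$

In this way a regularization on $X$ induces a regularization on $H$. Apply Theorem 3.1 or Theorem 4.1 to the induced maps.

The resulting functions $f_n\circ A$ and $f\circ A$ satisfy (H1). They satisfy (H2) in the first case, by (7), and (H3) in the second. The function $f\circ A$ is constant along $Sh$. Since

$$(F\circ S)^{00}(u;h,h)\le F^{00}(Su;Sh,Sh),$$

inequality (2), respectively (3), fails at $x=0$ with $h_1=h_2=Sh$.

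Finally, let $L^p(\mu)$ be nonseparable. We may assume that $\mu$ is a probability measure. By Maharam's theorem [11], $L^p(\mu)$ has a complemented subspace isometric to $L^p(\{-1,1\}^I)$ with $I$ uncountable. By Khintchine's inequalities for $p$ and for its conjugate exponent, the coordinate functions span a complemented copy of $\ell^2(I)$ there. □

**Remark.** The proofs use uniform convergence of the regularized functions on a ball, and they say nothing about methods that converge only pointwise. They also do not cover $\ell^p(\Gamma)$ with $p\ne2$ and $\Gamma$ uncountable. We do not know whether these spaces have a stable regularization.

## References

[1] A. Bakushinsky, A. Goncharsky: Ill-Posed Problems: Theory and Applications, Kluwer, Dordrecht (1994).

[2] J. M. Borwein, D. Noll: Second order differentiability of convex functions in Banach spaces, Trans. Amer. Math. Soc. 342 (1994) 43–81.

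[3] F. H. Clarke: Optimization and Nonsmooth Analysis, Wiley, New York (1983).

[4] Y. M. Ermoliev, V. I. Norkin, R. J.-B. Wets: The minimization of semicontinuous functions: mollifier subgradients, SIAM J. Control Optim. 33 (1995) 149–167.

[5] M. Fabian, J. H. M. Whitfield, V. Zizler: Norms with locally Lipschitzian derivatives, Israel J. Math. 44 (1983) 262–276.

[6] P. G. Georgiev, N. P. Zlateva: Second-order subdifferentials of $C^{1,1}$ functions and optimality conditions, Set-Valued Anal. 4 (1996) 101–117.

[7] T. Jech: Set Theory, 3rd ed., Springer, Berlin (2003).

[8] M. Johanis: Approximation of Lipschitz mappings, Serdica Math. J. 29 (2003) 141–148.

[9] G. Kornowski, O. Shamir: Oracle complexity in nonsmooth nonconvex optimization, arXiv:2104.06763 (2021).

[10] J. M. Lasry, P. L. Lions: A remark on regularization in Hilbert spaces, Israel J. Math. 55 (1986) 257–266.

[11] D. Maharam: On homogeneous measure algebras, Proc. Nat. Acad. Sci. U.S.A. 28 (1942) 108–111.

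[12] A. S. Nemirovskii, S. M. Semenov: On polynomial approximation of functions on Hilbert space, Math. USSR Sb. 21 (1973) 255–277.

[13] N. Ovcharova, J. Gwinner: On Moreau-Yosida approximation and on stability of second-order subdifferentials of Clarke's type, J. Convex Anal. 14 (2007) 413–432.

[14] M. Palaisti: Local nonconvexity indices for $C^{1,1}$ functions via generalized Hessians, arXiv:2605.08491 (2026).

[15] C. Stegall: Optimization of functions on certain subsets of Banach spaces, Math. Ann. 236 (1978) 171–176.

[16] A. H. Stone: On $\sigma$-discreteness and Borel isomorphism, Amer. J. Math. 85 (1963) 655–666.

[17] J. Vanderwerff: Smooth approximations in Banach spaces, Proc. Amer. Math. Soc. 115 (1992) 113–120.

[18] J. C. Wells: Differentiable functions on Banach spaces with Lipschitz derivatives, J. Differential Geom. 8 (1973) 135–152.

[19] T. Zolezzi: Convergence of generalized gradients, Set-Valued Anal. 2 (1994) 381–393.
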